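# Short proofs for inference on the mean outcome under a possibly non-unique optimal treatment strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luedtke and van der Laan (2016) showed that a standardized online one-step estimator of the optimal treatment value is asymptotically normal, even if the optimal rule is not unique. We prove this theorem under its original conditions without a martingale central limit theorem. Once the fitted functions are held fixed, the variance and tail conditions are exactly those of the central limit theorem for independent summands. A short inequality, a variant of the one behind Jakubowski's principle of conditioning, then accounts for all of the dependence. We also reprove the other principal result of that article, the characterization of pathwise differentiability. Both implications follow from one formula, obtained by differentiating the maximum of two linear functions.

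## 1. Introduction

An individualized treatment rule assigns treatment according to a patient's covariates. Its value is the mean outcome that would result if the whole population followed it, and the largest attainable value is called the optimal value. Inference for this quantity is delicate at exceptional laws, under which the two treatments are equally good for a positive fraction of the population [Robins (2004)]. At such a law the optimal value may have unequal one-sided derivatives, which precludes regular estimation [Hirano and Porter (2012)]. Estimated rules may also fail to converge.

Luedtke and van der Laan (2016), hereafter LvdL, addressed both issues. Their Theorem 1 determines exactly when the optimal value is pathwise differentiable. Their Theorem 2, the key result of the article, gives a confidence interval that does not require differentiability. Its proof rests on a martingale central limit theorem (CLT) for triangular arrays [Gaenssler, Strobel and Stute (1978)]. Wei (2025) developed analogues of both results for finite Markov decision processes. Whitehouse et al. (2025) obtained intervals for the same target by smoothing, with a different estimator and under different conditions.

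We give short proofs of both theorems of LvdL, with no added hypotheses. For Theorem 2 we keep their error decomposition and replace the martingale CLT by the ordinary Lindeberg–Feller theorem and one elementary inequality. The idea of transferring a limit theorem in this way is the principle of conditioning of Jakubowski (1980, 1986); see also Beśka, Kłopotowski and Słomiński (1982). Our inequality is a variant of Lemma A.4 of El Machkouri, Jakubowski and Volný (2018), and we prove it in full.

For results like Theorem 1, the usual strategy is to differentiate the value of a fixed rule and then control the effect of re-optimizing the rule along the path. Recent examples are Wei (2025, Section 4), Li and Brunskill (2026, Proposition 3.20) and Park, Lu and Yang (2026, Proposition 2). We instead maximize within each covariate stratum before differentiating, so that no perturbed rule appears.

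### Organization of article

Section 2 fixes notation. Section 3 states the differentiability criterion. Section 4 presents the two tools used for inference, and Section 5 states the limit theorem. Section 6 compares the arguments with earlier ones. The proofs are in the Appendix. Theorems 1 and 2 carry the same numbers as in LvdL.

## 2. Problem formulation

Let $O_1,O_2,\ldots$ be independent copies of $O=(W,A,Y)\sim P_0$, with covariates $W$, treatment $A\in\{0,1\}$ and real outcome $Y$. The model is nonparametric. Write
$$
g_0(a|w)=\Pr\nolimits_0(A=a\mid W=w),
$$
and let $\bar Q_0(a,w)$ and $\sigma_0^2(a,w)$ be the mean and variance of $Y$ given $A=a$, $W=w$. As in LvdL, we assume positivity throughout: $0<g_0(1|W)<1$ almost surely. An almost sure statement about $(A,W)$ therefore holds for both values of $a$ and almost every $w$.

For a law $P$ with outcome regression $\bar Q(P)$, the value of a rule $d$ is $\Psi_d(P)=E_P[\bar Q(P)(d(W),W)]$. Rules are unrestricted, so the optimal value is
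$$
\Psi(P)=\max_d\Psi_d(P)=E_P\Big[\max_{a\in\{0,1\}}\bar Q(P)(a,W)\Big].\tag{1}
$$
Let $B_0=\{w:\bar Q_0(1,w)=\bar Q_0(0,w)\}$ be the set of ties. The rule $d_0^*(w)=I\{\bar Q_0(1,w)>\bar Q_0(0,w)\}$ is optimal at $P_0$ and equals $0$ on $B_0$.

For a rule $d$, a working regression $\bar Q$ and a working treatment mechanism $g$, put
$$
\tilde D(d,\bar Q,g)(o)=\frac{I(a=d(w))}{g(a|w)}\{y-\bar Q(a,w)\}+\bar Q(d(w),w),
$$
and let $D(d,P_0)=\tilde D(d,\bar Q_0,g_0)-\Psi_d(P_0)$.

We write $P_0f=\int f\,dP_0$ and $\operatorname{Var}_{P_0}f=P_0(f-P_0f)^2$. When $f$ depends on the data, the data are held fixed in these integrals. Conditioning on $W$ gives the familiar double robustness identity
$$
P_0\tilde D(d,\bar Q,g)=\Psi_d(P_0)+r(d,\bar Q,g),\tag{2}
$$
where
$$
r(d,\bar Q,g)=\int\Big(1-\frac{g_0(d(w)|w)}{g(d(w)|w)}\Big)\{\bar Q(d(w),w)-\bar Q_0(d(w),w)\}\,dP_0(o).
$$

## 3. The criterion for pathwise differentiability of $\Psi$

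We use the paths and the definition of LvdL. Take bounded functions $S_W(w)$ and $S_Y(y|a,w)$ with $E_0S_W=0$ and $E_0[S_Y\mid A,W]=0$. For small $|\varepsilon|$, obtain $P_\varepsilon$ by multiplying the marginal law of $W$ by $1+\varepsilon S_W$ and the conditional law of $Y$ by $1+\varepsilon S_Y$, leaving $g_0$ unchanged.

The parameter $\Psi$ is pathwise differentiable at $P_0$ if there is a mean zero $D^*\in L^2(P_0)$, with $E_0[D^*\mid A,W]=E_0[D^*\mid W]$, such that every such path satisfies
$$
\frac{d}{d\varepsilon}\Psi(P_\varepsilon)\Big|_{\varepsilon=0}=E_0[D^*(S_W+S_Y)].
$$
The function $D^*$ is then the canonical gradient.

**Theorem 1 (LvdL).** *In addition to positivity, suppose that $|Y|<M$ almost surely for some finite $M$, and that $D(d_0^*,P_0)$ has finite variance. Then $\Psi$ is pathwise differentiable at $P_0$ if and only if*
$$
\sigma_0^2(0,W)=\sigma_0^2(1,W)=0\quad\text{almost surely on }\{W\in B_0\}.\tag{3}
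$$
*In that case the canonical gradient is $D(d_0^*,P_0)$.*

The proof exhibits one path along which the right derivative exceeds the left derivative by exactly
$$
E_0\big[I(W\in B_0)\{\sigma_0^2(0,W)+\sigma_0^2(1,W)\}\big].\tag{4}
$$
This explains why conditional variances appear in the criterion.

## 4. Inference at exceptional laws

### 4.1. The challenge

The leading term in the estimation error will have the form
$$
U_n=\sum_j\{f_{n,j}(O_j)-P_0f_{n,j}\},
$$
where $f_{n,j}$ is fitted on $O_1,\ldots,O_{j-1}$. These functions need not converge, so we cannot replace them by a fixed limit. In a thought experiment, LvdL (Section 4.2) observe that if the fitted functions were deterministic, the following classical theorem would suffice.

**Lindeberg–Feller theorem** [van der Vaart (1998), Proposition 2.27]. *For each $n$, let $X_{n,1},\ldots,X_{n,k_n}$ be independent real random variables with finite variances. Suppose that*
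$$
\sum_j\operatorname{Var}X_{n,j}\to1,\qquad \sum_jE\big[X_{n,j}^2I(|X_{n,j}|>\varepsilon)\big]\to0\quad\text{for every }\varepsilon>0.
$$
*Then $\sum_j(X_{n,j}-EX_{n,j})\rightsquigarrow N(0,1)$.*

The tail condition here is imposed on uncentered variables, as it is in LvdL. A proof of this version is recalled in Appendix A.4.

### 4.2. Making the thought experiment rigorous

Hold the fitted functions fixed and evaluate them on a fresh sample. The summands are then independent, and their centered sum has characteristic function
$$
\chi_n(t)=\prod_jP_0\exp\{it(f_{n,j}-P_0f_{n,j})\}.\tag{5}
$$
Because $O_j$ is independent of the past, the $j$th factor is also the conditional characteristic function of the $j$th term of $U_n$, given $O_1,\ldots,O_{j-1}$. The next lemma shows that, when such a product is close to a positive constant, so is the characteristic function of the dependent sum.

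**Lemma 3.** *Let $X_1,\ldots,X_m$ be real random variables adapted to $\mathcal F_0\subset\cdots\subset\mathcal F_m$. Fix $t\in\mathbb R$ and put $\varphi_j=E[e^{itX_j}\mid\mathcal F_{j-1}]$. For every $c\in(0,1]$,*
$$
\big|Ee^{it(X_1+\cdots+X_m)}-c\big|\le\frac6c\,E\big|\varphi_1\cdots\varphi_m-c\big|.
$$

No moment or centering assumption is needed.

## 5. Estimation and inference for the optimal value

### 5.1. The estimator

Let $0\le\ell_n<n$ and $m_n=n-\ell_n$. In this section and in the proof of Theorem 2, sums and products run over $\ell_n<j\le n$. Let the estimates $d_{n,j}$, $\bar Q_{n,j}$, $g_{n,j}$ and $\tilde\sigma_{n,j}\in(0,\infty)$ depend only on $O_1,\ldots,O_{j-1}$. Set
$$
\tilde D_{n,j}=\tilde D(d_{n,j},\bar Q_{n,j},g_{n,j}),\qquad \tilde\sigma_{0,n,j}^2=\operatorname{Var}_{P_0}\tilde D_{n,j}.
$$
The online one-step estimator of LvdL is
$$
\hat\Psi(P_n)=\frac1{m_n\Gamma_n}\sum_j\frac{\tilde D_{n,j}(O_j)}{\tilde\sigma_{n,j}},\qquad\text{where }\Gamma_n=\frac1{m_n}\sum_j\tilde\sigma_{n,j}^{-1}.
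$$

### 5.2. The two-sided confidence interval

There are two remainders, one for the nuisance estimates and one for the estimated rules:
$$
R_{1n}=\frac1{m_n}\sum_j\frac{r(d_{n,j},\bar Q_{n,j},g_{n,j})}{\tilde\sigma_{n,j}},\qquad
R_{2n}=\frac1{m_n}\sum_j\frac{\Psi_{d_{n,j}}(P_0)-\Psi(P_0)}{\tilde\sigma_{n,j}}.
$$
As in LvdL, the means in these definitions are understood to exist. Their conditions are as follows.

- **(C1)** $m_n\to\infty$.
- **(C2)** For every $\varepsilon>0$,
$$
\frac1{m_n}\sum_jP_0\bigg[\frac{\tilde D_{n,j}^2}{\tilde\sigma_{n,j}^2}\,I\Big(\frac{|\tilde D_{n,j}|}{\tilde\sigma_{n,j}}>\varepsilon\sqrt{m_n}\Big)\bigg]=o_{P_0}(1).
$$
- **(C3)** $m_n^{-1}\sum_j\tilde\sigma_{0,n,j}^2/\tilde\sigma_{n,j}^2=1+o_{P_0}(1)$.
- **(C4)** $R_{1n}=o_{P_0}(n^{-1/2})$.
- **(C5)** $R_{2n}=o_{P_0}(n^{-1/2})$.

**Theorem 2 (LvdL).** *If (C1)–(C5) hold, then*
$$
\Gamma_n\sqrt{m_n}\,\{\hat\Psi(P_n)-\Psi(P_0)\}\rightsquigarrow N(0,1).
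$$
*Hence the interval $\hat\Psi(P_n)\pm z_{1-\alpha/2}/(\Gamma_n\sqrt{m_n})$ covers $\Psi(P_0)$ with probability tending to $1-\alpha$, where $z_u$ is the standard normal $u$-quantile.*

Here $Y$ and the weights may be unbounded, and none of the fitted functions is required to converge.

## 6. Discussion

For Theorem 2, the simplification is in the probabilistic core. If the martingale CLT is taken as given, the original argument is also short, but that theorem carries the whole difficulty of the dependence. Its standard proofs localize the accumulated conditional variance and control Taylor remainders inside conditional expectations [Brown (1971)], or pass from conditional variances to sums of squares [McLeish (1974)]. In our proof, (C2) and (C3) are used only for independent variables, exactly as stated. The dependence is handled by Lemma 3, which needs only iterated conditional expectations.

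That the principle of conditioning yields martingale limit theorems is well known, and we claim no new probabilistic principle. Our contribution is the direct reduction of Theorem 2 to the independent case, with the transfer proved in a few lines.

For Theorem 1, one application of bounded convergence gives sufficiency, necessity and the gradient. We need no prior differentiability result for fixed rules, no expansion uniform over rules, and no analysis of a perturbed maximizer. Differentiating a finite maximum under an expectation is itself a standard device. Proving necessity through unequal one-sided derivatives is the idea of LvdL.

The closest construction to our path is that of Wei (2025, Theorem 4.2), whose score is the difference of two gradients. In the present model that difference contains $1/g_0$ and may be unbounded. The unweighted signed residual used below is always an admissible score under the hypotheses of Theorem 1.

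We have not revisited the verification of (C3)–(C5) for particular learning algorithms, which is a separate matter from the two theorems.

## Appendix: Proofs

### A.1. Proof of Theorem 1

Write $d=d_0^*$ and $D=D(d,P_0)$. Choose the conditional laws of $Y$ to be supported in $[-M,M]$. Given a path, let
$$
h_a(w)=E_0\big[\{Y-\bar Q_0(a,w)\}S_Y\mid A=a,W=w\big].
$$
Since $S_Y$ has conditional mean zero, the regression under $P_\varepsilon$ is exactly $\bar Q_0(a,w)+\varepsilon h_a(w)$. By (1),
$$
\Psi(P_\varepsilon)=E_0\Big[(1+\varepsilon S_W)\max_a\{\bar Q_0(a,W)+\varepsilon h_a(W)\}\Big].
$$
Off $B_0$, the maximum has slope $h_{d(W)}(W)$ at $\varepsilon=0$. On $B_0$, where $d=0$, it has right slope $h_0+(h_1-h_0)_+$ and left slope $h_0-(h_1-h_0)_-$, with $x_\pm=\max(\pm x,0)$. The functions $\bar Q_0$, $h_a$ and $S_W$ are bounded, so the difference quotients of the integrand are uniformly bounded. By bounded convergence, the right and left derivatives of $\Psi(P_\varepsilon)$ at zero are
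$$
\partial_\pm=E_0\big[S_W\bar Q_0(d(W),W)+h_{d(W)}(W)\big]\pm E_0\big[I(W\in B_0)\{h_1(W)-h_0(W)\}_\pm\big].\tag{6}
$$
The first expectation equals $E_0[D(S_W+S_Y)]$, because the definition of $D$ gives
$$
E_0[D\mid A,W]=\bar Q_0(d(W),W)-\Psi(P_0),\qquad E_0[DS_Y\mid W]=h_{d(W)}(W).
$$
The first of these identities also shows that $E_0D=0$ and $E_0[D\mid A,W]=E_0[D\mid W]$. By assumption, $D\in L^2(P_0)$.

If (3) holds, then $h_0=h_1=0$ almost everywhere on $B_0$, for every path. The last term of (6) vanishes, so $\Psi$ is pathwise differentiable with canonical gradient $D$.

Conversely, take $S_W=0$ and
$$
S_Y(y|a,w)=(2a-1)\{y-\bar Q_0(a,w)\}I(|y|\le M).
$$
This score is bounded and has conditional mean zero. It gives $h_1(w)-h_0(w)=\sigma_0^2(1,w)+\sigma_0^2(0,w)$, so $\partial_+-\partial_-$ equals (4). Differentiability forces (4) to vanish, which is (3). ∎

### A.2. Proof of Lemma 3

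Write $X=X_1+\cdots+X_m$, $\Phi_0=1$ and $\Phi_j=\varphi_1\cdots\varphi_j$. Define
$$
Z=\prod_{j=1}^mZ_j,\qquad Z_j=\begin{cases}e^{itX_j}/\varphi_j,&\text{if }|\Phi_j|>c/2,\\ 1,&\text{otherwise.}\end{cases}
$$
Both $\varphi_j$ and $\Phi_j$ are $\mathcal F_{j-1}$-measurable, and $|\varphi_j|\ge|\Phi_j|$. Thus $Z_j$ is bounded and $E[Z_j\mid\mathcal F_{j-1}]=1$, which gives $EZ=1$.

Since $|\Phi_j|$ is nonincreasing, the indices $j\ge1$ with $|\Phi_j|>c/2$ are $1,\ldots,k$ for some random $k\ge0$. Hence $|Z|=1/|\Phi_k|\le2/c$.

If $|\Phi_m|>c/2$, then $e^{itX}=\Phi_mZ$, and so
$$
|e^{itX}-cZ|\le(2/c)\,|\Phi_m-c|.
$$
Otherwise $|\Phi_m-c|\ge c/2$, and so
$$
|e^{itX}-cZ|\le3\le(6/c)\,|\Phi_m-c|.
$$
Taking expectations and using $EZ=1$ proves the lemma. ∎

### A.3. Proof of Theorem 2

Let $f_{n,j}=\tilde D_{n,j}/(\tilde\sigma_{n,j}\sqrt{m_n})$, and define $U_n$ and $\chi_n$ as in Section 4. By (2),
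$$
\Gamma_n\sqrt{m_n}\{\hat\Psi(P_n)-\Psi(P_0)\}
=\sum_j\frac{\tilde D_{n,j}(O_j)-\Psi(P_0)}{\tilde\sigma_{n,j}\sqrt{m_n}}
=U_n+\sqrt{m_n}\,(R_{1n}+R_{2n}).
$$
As $m_n\le n$, the last term is $o_{P_0}(1)$ by (C4) and (C5). It suffices to show that $U_n\rightsquigarrow N(0,1)$.

Fix $t$ and put $c=e^{-t^2/2}$. Conditions (C3) and (C2) say that, in probability,
$$
\sum_j\operatorname{Var}_{P_0}f_{n,j}\to1,\qquad\sum_jP_0\big[f_{n,j}^2I(|f_{n,j}|>\varepsilon)\big]\to0.\tag{7}
$$
Every subsequence has a further subsequence along which (7) holds almost surely for $\varepsilon=1,1/2,1/3,\ldots$, and hence, by monotonicity, for all $\varepsilon>0$.

Fix a data sequence for which this happens. The $f_{n,j}$ are now deterministic functions, and by (7) they are square integrable for all large $n$ in the subsequence. If $O_1',O_2',\ldots$ are independent draws from $P_0$, then (7) is the hypothesis of the Lindeberg–Feller theorem for the variables $f_{n,j}(O_j')$. Their centered sum has characteristic function (5), so $\chi_n(t)\to c$ along this subsequence.

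It follows that $\chi_n(t)\to c$ in probability along the full sequence. Since $|\chi_n(t)|\le1$, the convergence also holds in $L^1$.

Now apply Lemma 3 to the terms of $U_n$, with $\mathcal F_j=\sigma(O_1,\ldots,O_j)$. The function $f_{n,j}$ is determined by $\mathcal F_{j-1}$, and $O_j$ is independent of $\mathcal F_{j-1}$. The product in the lemma is therefore $\chi_n(t)$, and
$$
|Ee^{itU_n}-c|\le(6/c)\,E|\chi_n(t)-c|\to0.
$$
Lévy's continuity theorem gives $U_n\rightsquigarrow N(0,1)$. The coverage statement follows because $\Gamma_n>0$. ∎

### A.4. The independent case

For completeness, we recall the standard proof of the Lindeberg–Feller theorem in the form stated in Section 4.1. Drop the index $n$, fix $\varepsilon>0$, and put
$$
\xi_j=X_j-EX_j,\qquad v_j=E\xi_j^2,\qquad\lambda_j=E[X_j^2I(|X_j|>\varepsilon)],\qquad\Lambda=\sum_j\lambda_j.
$$
Then $v_j\le\varepsilon^2+\Lambda$. Let $T_j$ be $X_jI(|X_j|>\varepsilon)$ minus its mean. Since $|\xi_j-T_j|\le2\varepsilon$,
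$$
E[\xi_j^2I(|\xi_j|>4\varepsilon)]\le4ET_j^2\le4\lambda_j.
$$
We have $|e^{ix}-1-ix+x^2/2|\le\min(|x|^3,x^2)$ for real $x$, and $|e^{-x}-1+x|\le x^2$ for $x\ge0$. Hence
$$
\big|Ee^{it\xi_j}-e^{-t^2v_j/2}\big|\le4\varepsilon|t|^3v_j+4t^2\lambda_j+t^4(\varepsilon^2+\Lambda)v_j.
$$
For numbers in the unit disc, $|\prod_j a_j-\prod_j b_j|\le\sum_j|a_j-b_j|$. Since $\sum_jv_j\to1$ and $\Lambda\to0$, it follows that
$$
\limsup_n\Big|\prod_jEe^{it\xi_j}-e^{-t^2/2}\Big|\le4\varepsilon|t|^3+t^4\varepsilon^2.
$$
Let $\varepsilon\downarrow0$ and apply Lévy's continuity theorem. ∎

## References

Beśka, M., Kłopotowski, A. and Słomiński, L. (1982). Limit theorems for random sums of dependent $d$-dimensional random vectors. *Z. Wahrsch. Verw. Gebiete* **61** 43–57.

Brown, B. M. (1971). Martingale central limit theorems. *Ann. Math. Statist.* **42** 59–66.

El Machkouri, M., Jakubowski, A. and Volný, D. (2018). Stable limits for Markov chains via the Principle of Conditioning. arXiv:1808.04329.

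Gaenssler, P., Strobel, J. and Stute, W. (1978). On central limit theorems for martingale triangular arrays. *Acta Math. Acad. Sci. Hungar.* **31** 205–216.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* **80** 1769–1790.

Jakubowski, A. (1980). On limit theorems for sums of dependent Hilbert space valued random variables. *Lecture Notes in Statist.* **2** 178–187. Springer, New York.

Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. *Ann. Probab.* **14** 902–915.

Li, Z. and Brunskill, E. (2026). A statistical test for the benefits of personalizing interventions. arXiv:2607.08951.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* **44** 713–742. arXiv:1603.07573.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* **2** 620–628.

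Park, S., Lu, W. and Yang, S. (2026). Sharp sensitivity bounds and maximin policy learning under violations of principal ignorability. arXiv:2611.33585.

Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics* 189–326. Springer, New York.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press, Cambridge.

Wei, H. (2025). Semiparametric off-policy inference for optimal policy values under possible non-uniqueness. arXiv:2505.13809.

Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2025). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.
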